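# THE EXACT STEP-SIZE RANGE OF FISTA WITH A RELAXED RESTART TEST

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhou, Cheng, Ye and Zhang relaxed the gradient restart test of FISTA by a parameter $c\in[0,1]$ and supported the change by experiments. We show that $c$ determines how long a step the restarted method can take. For $c\le\frac12$, which includes the classical test, the test can miss the divergence that begins above the step size $\frac4{3L_f}$. For $c\ge\frac12$, the method is stable on all convex composite problems, for all extrapolation parameters in $[0,1]$, if and only if the step size is smaller than $\frac{2}{(2-c)L_f}$. In this range we prove an $O(\frac1k)$ rate when the solution set is bounded, and convergence of the iterates when the extrapolation parameters grow slowly. Above $\frac4{3L_f}$ the order $\frac1k$ cannot be improved.

**Key words:** *FISTA, adaptive restart, long step sizes, convex composite optimization*

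**Mathematics Subject Classification:** *90C25, 65K05, 65Y20*

## 1 Introduction

Consider the problem
$$\min_{x\in\mathbb R^n}\phi(x):=f(x)+r(x).\tag{1.1}$$
Here $f$ is convex with an $L_f$-Lipschitz gradient, $r$ is proper, closed and convex, and the minimum $\phi^*$ is attained. The proximal gradient method with extrapolation is
$$y^k=x^k+\beta_k(x^k-x^{k-1}),\qquad x^{k+1}=P(y^k):=\operatorname{prox}_{\gamma r}\big(y^k-\gamma\nabla f(y^k)\big).\tag{1.2}$$
Its accelerated versions use the parameters
$$\frac{w_j-1}{w_{j+1}},\qquad\text{where } w_1=1,\quad 0<w_{j+1}-w_j\le s\le1,\quad w_j\to\infty.\tag{1.3}$$
We call (1.3) a *schedule of slope $s$*. Examples are FISTA [3] and its variants by Chambolle and Dossal [5] and by Liang, Luo and Schönlieb [11]. Zhou, Cheng, Ye and Zhang [15] combined them into the family
$$w_j=\vartheta\,\frac{j+a-1}{a}+(1-\vartheta)t_j,\qquad t_1=1,\quad t_{j+1}=\frac{p+\sqrt{q+4t_j^2}}2,\tag{1.4}$$
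with $\vartheta\in[0,1]$, $a\ge2$, $p\in(0,1]$ and $0<q\le(2-p)^2$. This is a schedule of slope $\frac\vartheta a+(1-\vartheta)(\frac p2+\frac q8)$. They also proposed to reset the schedule and $y^k$ whenever
$$\langle y^k-x^{k+1},x^{k+1}-x^k\rangle>-c\|y^k-x^{k+1}\|^2,\qquad 0\le c\le1.\tag{1.5}$$
The case $c=0$ is the test of O'Donoghue and Candès [13]. The evidence for $c>0$ in [15] is numerical. We ask whether $c$ gives a guarantee that the classical test cannot give, and we find one in the step size.

Without extrapolation, (1.2) converges for every $\gamma<2/L_f$. The accelerated rates in [3, 5, 11, 15] assume $\gamma\le1/L_f$, as do the recent proofs of convergence of the iterates [4, 7]. A familiar computation on quadratics shows that the schedules (1.3) diverge for $\gamma>\frac4{3L_f}$. Johnstone and Moulin [8] allow any $\beta_k\le\bar\beta<1$, again with $\gamma\le1/L_f$. Lorenz and Pock [12] and Liang, Fadili and Peyré [10] allow $\gamma<2/L_f$, but need either $1-3\beta_k>\frac{\gamma L_f}2(1-\beta_k)^2$, or $\sup\beta_k<1$ together with an enforced bound on $\sum\beta_k\|x^k-x^{k-1}\|^2$. The closest work is the greedy FISTA of [11], which combines the classical test with $\gamma>1/L_f$. It relies on a safeguard that shrinks $\gamma$ back towards $1/L_f$.

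We show that (1.5), which uses no function values, is itself a safeguard for long steps.

1. For $c\in[\frac12,1]$ and $\gamma L_f<\frac2{2-c}$, the residuals are square summable and all limit points are minimizers, however the parameters in $[0,1]$ are chosen. We also give rates for the objective values (Theorem 3.4).
2. In the same range, the iterates converge for schedules of small slope (Theorem 3.6).
3. The bound $\frac2{2-c}$ in the first statement is exact. For $c\le\frac12$, every restarted schedule can diverge when $\gamma L_f>\frac43$ (Theorem 4.1).
4. For $\frac43<\gamma L_f<\frac2{2-c}$, no restarted schedule has a worst-case rate better than $\frac1k$ (Theorem 4.2).

The usual descent estimate covers only $\gamma L_f<2c$. To reach the exact bound we build an energy from geometric averages of past points. This device is related to the Zames–Falb multipliers used in [9].

Section 2 collects three lemmas. Section 3 states the algorithm and proves its convergence. Section 4 contains the counterexamples, and Section 5 concludes. Throughout, $\|\cdot\|$ is the Euclidean norm and $x^*$ is an arbitrary minimizer. The letter $C$ denotes positive constants that depend only on $c$ and $\gamma L_f$.

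## 2 Preliminaries

Put $\lambda=\gamma L_f$. In the lemmas and proofs we multiply $f$ and $r$ by $\gamma$ and subtract a constant, so that $\gamma=1$, $L_f=\lambda$ and $\phi^*=0$. For $y\in\mathbb R^n$ write
$$x^+=P(y),\quad g=\nabla f(y),\quad G=y-x^+,\quad \ell(y)=f(y)-\langle g,G\rangle+r(x^+).$$
Then $G-g\in\partial r(x^+)$. The first two lemmas are standard [2, 3].

**Lemma 2.1.** *For all $x$ and $y$,*
$$\ell(y)\le\phi(x^+)\le\ell(y)+\tfrac\lambda2\|G\|^2,\qquad \ell(y)\le\phi(x)+\langle G,x^+-x\rangle.$$

*Proof.* The first two inequalities are convexity of $f$ and the descent lemma. For the third, add the subgradient inequalities of $f$ at $y$ and of $r$ at $x^+$. □

**Lemma 2.2.** *For any $y,y'$ with residuals $G,G'$,*
$$\|P(y)-P(y')\|^2\le\|y-y'\|^2-(1-\tfrac\lambda2)\|G-G'\|^2.$$

*Proof.* Monotonicity of $\partial r$ and cocoercivity of $\nabla f$ give
$$\langle G-G',P(y)-P(y')\rangle\ge\tfrac1\lambda\|g-g'\|^2-\langle g-g',G-G'\rangle\ge-\tfrac\lambda4\|G-G'\|^2.$$
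Now expand $\|y-y'\|^2$. □

The next lemma inverts the Moreau envelope. An equivalent transformation underlies smooth convex interpolation [14].

**Lemma 2.3.** *The function $h(\zeta)=\sup_u\{f(\zeta+u)-\frac\lambda2\|u\|^2\}$ is convex. At $\xi=y-g/\lambda$ it satisfies $h(\xi)=f(y)-\frac1{2\lambda}\|g\|^2$ and $g\in\partial h(\xi)$.*

*Proof.* The function $h$ is a supremum of convex functions. Taking $u=g/\lambda$ and using convexity of $f$ gives
$$h(\zeta)\ge f(y)-\tfrac1{2\lambda}\|g\|^2+\langle g,\zeta-\xi\rangle.$$
The descent lemma gives $f(\xi+u)\le f(y)-\frac1{2\lambda}\|g\|^2+\frac\lambda2\|u\|^2$, so equality holds at $\zeta=\xi$. □

## 3 Algorithm and Its Convergence

**Algorithm 3.1.**

**Step 0.** Choose $x^0=x^1$, $\gamma>0$ and $c\in[0,1]$. Set $k=1$.

**Step 1.** Choose a trial parameter $\hat\beta_k\in[0,1]$, with $\hat\beta_1=0$. Compute (1.2) with $\beta_k=\hat\beta_k$.

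**Step 2.** If (1.5) holds, restart: set $\beta_k=0$ and $y^k=x^k$, and recompute $x^{k+1}=P(y^k)$.

**Step 3.** Increase $k$ by one and return to Step 1.

The trial parameters may depend on the iterates. To run the algorithm *with a schedule*, set $j_1=1$ and take $\hat\beta_k$ from (1.3) with $j=j_{k-1}+1$. Then put $j_k=1$ if a restart occurs, and $j_k=j$ otherwise. A *cycle* is a maximal block of iterations on which $j_k$ increases.

Step 2 recomputes the offending point, as in [6]. A common alternative keeps that point and starts the new cycle from it. We call this the *keeping variant* and treat it in Theorem 3.6 and Remark 4.3.

Define
$$v^k=x^k-x^{k-1},\quad d^k=v^k-v^{k+1},\quad G^k=y^k-x^{k+1},\quad S_k=-\langle G^k,v^{k+1}\rangle-c\|G^k\|^2.\tag{3.1}$$
A step with $\beta_k=0$ has $S_k=(1-c)\|G^k\|^2$. Hence every run of Algorithm 3.1 satisfies
$$v^{k+1}=\beta_kv^k-G^k,\qquad \beta_1=0,\qquad 0\le\beta_k\le1,\qquad S_k\ge0.\tag{3.2}$$
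We call any sequence (1.2) with these properties *admissible*. Squaring $\beta_kv^k=v^{k+1}+G^k$ gives
$$\|v^{k+1}\|^2-\beta_k^2\|v^k\|^2=2\delta_k,\qquad \delta_k:=S_k+(c-\tfrac12)\|G^k\|^2.\tag{3.3}$$

**For the rest of this section we assume $\frac12\le c\le1$ and $0<\lambda<\Lambda:=\frac2{2-c}$.**

### 3.1 Global convergence of the function values

We first extract a geometric consequence of the test.

**Lemma 3.2.** *Every admissible sequence satisfies*
$$4\big(\|v^{k+1}\|^2-c^2\|G^k\|^2\big)\le\|v^k+v^{k+1}\|^2+4(1+c)S_k.$$

*Proof.* Let $u=v^{k+1}+cG^k$, so that $\langle G^k,u\rangle=-S_k$. The left side equals $4\|u\|^2+8cS_k$. The claim is therefore clear if $\|u\|^2\le(1-c)S_k$.

Otherwise $\beta_k\langle v^k,u\rangle=\|u\|^2-(1-c)S_k$ is positive. Since $0\le\beta_k\le1$, the number $\langle v^k,u\rangle$ is at least as large. Adding $\langle v^{k+1},u\rangle=\|u\|^2+cS_k$ gives
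$$\langle v^k+v^{k+1},u\rangle\ge2\|u\|^2+(2c-1)S_k\ge2\|u\|^2.$$
Thus $\|v^k+v^{k+1}\|\ge2\|u\|$, and the claim follows. □

The next lemma is the main step.

**Lemma 3.3.** *There is $B\in(0,\frac12]$, depending only on $c$ and $\lambda$, with the following property. For every admissible sequence there are numbers $E_0\ge E_1\ge\dots\ge0$ whose decrements $\Delta_k=E_{k-1}-E_k$ satisfy $\Delta_1=\|G^1\|^2$ and, for all $k\ge1$,*
$$\|G^k\|^2+\|d^{k+1}\|^2+S_k\le C\Delta_k,\tag{3.4}$$
$$\big|E_k-\phi(x^{k+1})-2B\|v^{k+1}\|^2\big|\le C\Delta_k.\tag{3.5}$$

*Proof.* Lowering $c$ increases $S_k$, which preserves admissibility and strengthens (3.4). Since $\lambda<\Lambda$ is strict, we may assume $c<1$.

*Step 1: constants.* Put
$$\sigma=\sqrt{\frac{2-c}c}\in(1,\sqrt3],\qquad m=\frac{\sigma-1}2,\qquad \bar m=m(1+m)=\frac{1-c}{2c},$$
$$B=\frac m{4c\sigma},\qquad \kappa=\frac{\Lambda\bar m}\sigma-m.$$
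Then $c=\frac2{1+\sigma^2}$ and $\Lambda=\frac2{c\sigma^2}$. Using $\sigma^3\le3\sigma$, we find
$$\kappa=\frac{(\sigma-1)(1+\sigma+\sigma^2-\sigma^3)}{4\sigma^3}>0,\qquad 4B(1+c)\le\frac32\Big(1-\frac1{\sqrt3}\Big)<\frac23.$$
Comparing coefficients shows that, for all vectors $G$ and $d$,
$$\frac\Lambda{2\sigma}\|G-\bar md\|^2+m\langle G,d\rangle=(c-4c^2B)\|G\|^2+B\|d\|^2-\frac\kappa{4c}\|d+2cG\|^2.\tag{3.6}$$

*Step 2: the energy.* Let $g^k=\nabla f(y^k)$, $\nu^k=G^k-g^k\in\partial r(x^{k+1})$ and $\xi^k=y^k-g^k/\lambda$. Define
$$\zeta^1=\xi^1,\qquad \zeta^k=\frac{\xi^k+m\zeta^{k-1}}{1+m},\qquad \tilde x^k=x^{k+1}-mv^{k+2},\qquad \omega^k=\tilde x^k-\zeta^k.$$
By Lemma 2.3 and convexity, $h(\zeta^k)$ is finite. For $k\ge1$ set
$$\Psi_k=h(\zeta^k)+\tfrac\lambda2\|\omega^k\|^2+r(x^{k+1})-m\langle\nu^k,v^{k+2}\rangle,$$
$$E_k=\Psi_k-B\|d^{k+1}\|^2+2B\|v^{k+1}\|^2,$$
and let $E_0=E_1+\|G^1\|^2$.

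*Step 3: the energy decreases.* The convex function $h(\zeta)-h(\xi^k)-\langle g^k,\zeta-\xi^k\rangle$ is nonnegative and vanishes at $\xi^k$. Let $H_k$ be its value at $\zeta^k$. For $k\ge2$, its value at $\zeta^{k-1}$ is at least $\frac{1+m}mH_k$. Hence
$$h(\zeta^k)-h(\zeta^{k-1})\le\langle g^k,\zeta^k-\zeta^{k-1}\rangle-H_k/m.$$
Both $r(x^{k+1})-r(x^k)$ and $\langle\nu^{k-1},v^{k+1}\rangle$ are at most $\langle\nu^k,v^{k+1}\rangle$. So the last two terms of $\Psi_k$ exceed those of $\Psi_{k-1}$ by at most $\langle\nu^k,\tilde x^k-\tilde x^{k-1}\rangle$, where
$$\tilde x^k-\tilde x^{k-1}=v^{k+1}+md^{k+1}.$$
With $e^k=\omega^k-\omega^{k-1}$, these estimates add up to
$$\Psi_k-\Psi_{k-1}\le\langle G^k,v^{k+1}+md^{k+1}\rangle-\langle g^k-\lambda\omega^k,e^k\rangle-\tfrac\lambda2\|e^k\|^2-H_k/m.\tag{3.7}$$
Put $b^k=G^k-\bar md^{k+1}$. From $\xi^k=\zeta^k+m(\zeta^k-\zeta^{k-1})$ we obtain
$$g^k/\lambda-\omega^k=y^k-\tilde x^k-m(\tilde x^k-\tilde x^{k-1}-e^k)=b^k+me^k.\tag{3.8}$$
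The two middle terms on the right of (3.7) therefore sum to $\frac\lambda{2\sigma}(\|b^k\|^2-\|b^k+\sigma e^k\|^2)$. Now apply (3.6) and the identity
$$\|d^k\|^2=2\|v^k\|^2+2\|v^{k+1}\|^2-\|v^k+v^{k+1}\|^2.$$
This gives
$$E_k-E_{k-1}\le-S_k+4B\big(\|v^{k+1}\|^2-c^2\|G^k\|^2\big)-B\|v^k+v^{k+1}\|^2-Q_k,$$
where
$$Q_k=\frac{\Lambda-\lambda}{2\sigma}\|b^k\|^2+\frac\kappa{4c}\|d^{k+1}+2cG^k\|^2+\frac\lambda{2\sigma}\|b^k+\sigma e^k\|^2+\frac{H_k}m.$$
Lemma 3.2 and $4B(1+c)<\frac23$ yield $\Delta_k\ge\frac13S_k+Q_k$. The three vectors in $Q_k$ are an invertible linear image of $(G^k,d^{k+1},e^k)$. This proves (3.4) for $k\ge2$, together with
$$\|b^k\|^2+\|e^k\|^2+H_k\le C\Delta_k.\tag{3.9}$$
For $k=1$ we have $v^2=-G^1$, and Lemma 2.2 gives $\|v^3\|\le\|y^2-y^1\|\le2\|G^1\|$. So (3.4) holds in this case too.

*Step 4: comparison with $\phi$.* Inserting the value of $h(\xi^k)$ from Lemma 2.3 gives
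$$\Psi_k=\ell(y^k)-m\langle G^k,v^{k+2}\rangle+H_k+\tfrac\lambda2\|g^k/\lambda-\omega^k\|^2.\tag{3.10}$$
Moreover,
$$-\langle G^k,v^{k+2}\rangle=S_k+c\|G^k\|^2+\langle G^k,d^{k+1}\rangle.$$
For $k\ge2$, (3.5) now follows from Lemma 2.1, (3.4), (3.8) and (3.9). For $k=1$, use $H_1=0$ and $g^1/\lambda-\omega^1=G^1+mv^3$.

*Step 5: nonnegativity.* Fix $k\ge1$. Replacing $\beta_j$ by $0$ for all $j\ge k+2$ produces an admissible sequence with the same $E_k$. For these $j$, Lemma 2.1 gives
$$\phi(x^{j+1})\le\phi(x^j)-(1-\tfrac\lambda2)\|G^j\|^2,$$
so $v^{j+1}=-G^j\to0$. Then (3.10) and $\ell(y^j)\ge-\frac\lambda2\|G^j\|^2$ show that $\liminf E_j\ge0$. Since $E_j$ is nonincreasing, $E_k\ge0$. □

We record some consequences. Put
$$\alpha_k=\tfrac12\|y^k-x^*\|^2-\tfrac12\|x^{k+1}-x^*\|^2=\langle G^k,x^{k+1}-x^*\rangle+\tfrac12\|G^k\|^2.$$
Lemmas 2.1, 2.2 and 3.3 give
$$\|G^k\|^2+\phi(x^{k+1})\le C\alpha_k,\qquad E_0\le C\alpha_1\le C\|x^0-x^*\|^2,\tag{3.11}$$
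$$\phi(x^j)+\|v^j\|^2\le CE_k\qquad(j\ge k+2),\tag{3.12}$$
$$E_k\le\langle G^k,x^{k+1}-x^*\rangle+\|v^{k+1}\|^2+C\Delta_k.\tag{3.13}$$

**Theorem 3.4.** *Let $\frac12\le c\le1$ and $\gamma L_f<\frac2{2-c}$. Every run of Algorithm 3.1 has the following properties.*

(i) *$\sum_k\|y^k-x^{k+1}\|^2\le C\|x^0-x^*\|^2$, and every limit point of $\{x^k\}$ solves (1.1).*

(ii) *If $\sum_k(1-\beta_k)=\infty$, then $\phi(x^k)\to\phi^*$. This condition holds for every schedule.*

(iii) *If the solution set is bounded, then $R=\sup_k\|x^k-x^*\|$ is finite and*
$$\phi(x^{k+2})-\phi^*\le\frac{CR^2}{\gamma k}.$$

(iv) *If $\phi(x)-\phi^*\ge\frac\mu2\|x-x^*\|^2$ for all $x$, where $\mu>0$, then for some $N\le C(1+\frac1{\gamma\mu})$,*
$$\phi(x^{k+2})-\phi^*\le\frac C\gamma\,2^{-k/N}\|x^0-x^*\|^2.$$

*Proof.* (i) The bound follows from (3.4) and (3.11). By Lemma 2.1, $\phi(x^k)\to0$ along every bounded subsequence, and $\phi$ is closed.

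(ii) By (3.3) and (3.4),
$$\|v^{k+1}\|^2+(1-\beta_k^2)\|v^k\|^2\le\|v^k\|^2+C\Delta_k.$$
Thus $\|v^k\|$ converges and $\sum(1-\beta_k^2)\|v^k\|^2<\infty$, which forces $v^k\to0$. The numbers $\pi_k=\langle v^k,x^k-x^*\rangle$ satisfy
$$\pi_{k+1}=\beta_k\pi_k+\beta_k\langle v^k,v^{k+1}\rangle-\langle G^k,x^{k+1}-x^*\rangle.$$
Suppose $\lim E_k=2\varepsilon>0$. By (3.13), $\pi_{k+1}\le\beta_k\pi_k-\varepsilon$ for large $k$, so eventually $\pi_k\le-\varepsilon$. This is impossible, because
$$\|x^k-x^*\|^2\le\|x^{k-1}-x^*\|^2+2\pi_k.$$
Hence $E_k\to0$, and (3.12) applies. For a schedule, $1-\beta_k\ge1/w_{j_k}\ge1/k$.

(iii) The level sets of $\phi$ are bounded, so $R<\infty$ by (3.12). Let $R_k=\sup_{j\ge k+2}\|x^j-x^*\|$. Sum (3.13) over the indices $j=k+1,\dots,k+N$, using
$$\|v^{j+1}\|^2=\langle v^{j+2},x^{j+1}-x^*\rangle-\langle v^{j+1},x^j-x^*\rangle+\langle d^{j+1},x^{j+1}-x^*\rangle.$$
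By (3.12), the telescoping terms contribute at most $CR_k\sqrt{E_k}+CE_k$. By (3.4) and the Cauchy–Schwarz inequality, $\sum(\|G^j\|+\|d^{j+1}\|)\le C\sqrt{NE_k}$. Therefore
$$NE_{k+N}\le CR_k\sqrt{NE_k}+CE_k.\tag{3.14}$$
Since $E_k\le CR^2$, the choice $N=k$ gives $2kE_{2k}\le CR\sqrt{kE_k}$. By induction, $kE_k\le CR^2$ when $k$ is a power of two. Monotonicity extends this to all $k$, and (3.12) gives the claim.

(iv) Here (3.12) gives $R_k^2\le CE_k/\mu$. By (3.14), $E_{k+N}\le\frac12E_k$ for a suitable $N\le C(1+1/\mu)$ and all $k$. Conclude by (3.11) and (3.12). □

### 3.2 Convergence of the iterates

We use weights of the kind introduced in [1, 5]. Suppose that
$$\tau_k=1+\beta_k\tau_{k+1},\qquad 1\le\tau_{k+1}\le\tau_k+s\qquad(1\le k\le N).\tag{3.15}$$
In particular $\tau_1=1$. Put $z^k=x^k+(\tau_k-1)v^k$ and $Z_k=\frac12\|z^k-x^*\|^2$. Then $z^{k+1}=z^k-\tau_{k+1}G^k$, and expanding the square gives
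$$Z_k-Z_{k+1}=\tau_{k+1}\alpha_k-\tau_{k+1}(\tau_{k+1}-1)\delta_k.\tag{3.16}$$
Multiplying (3.3) by $\tau_{k+1}^2$ and using $\tau^2-(\tau-1)^2\ge\tau$ gives
$$\tau_{k+1}\|v^{k+1}\|^2+\|z^{k+1}-x^{k+1}\|^2\le\|z^k-x^k\|^2+2\tau_{k+1}^2\delta_k.\tag{3.17}$$

**Lemma 3.5.** *There is $s_0=s_0(c,\lambda)\in(0,1]$ such that every admissible sequence with weights (3.15) and $s\le s_0$ satisfies*
$$\sum_{k=0}^N\tau_{k+1}E_k+\sum_{k=1}^N\tau_{k+1}^2\delta_k\le C(Z_1-Z_{N+1}).$$

*Proof.* Let $U=\sum_{k=1}^N\tau_{k+1}\alpha_k$ and $V=\sum_{k=0}^N\tau_{k+1}E_k$. Since $\tau_{k+1}^2-\tau_k^2\le3s\tau_k$, summation by parts gives
$$\sum_{k=1}^N(\tau_{k+1}^2-1)\Delta_k\le3sV,\qquad \sum_{k=1}^N\tau_{k+1}^2\Delta_k\le E_0+3sV.\tag{3.18}$$
By (3.5) and (3.11), we have $E_k\le C\alpha_k+\|v^{k+1}\|^2+C\Delta_k$ and $E_0\le CU$. Also $\delta_k\le C\Delta_k$. Summing with the help of (3.17) and (3.18) gives
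$$V\le CU+CsV.$$
Hence $V\le CU$ for small $s$, and then $\sum\tau_{k+1}^2\delta_k\le CU$. Finally, (3.16) and (3.18) give
$$Z_1-Z_{N+1}\ge U-CsV\ge U/2$$
for small $s$. □

**Theorem 3.6.** *Let $\frac12\le c\le1$ and $\gamma L_f<\frac2{2-c}$, and use a schedule of slope $s\le s_0$.*

(i) *The iterates of Algorithm 3.1 converge to a solution of (1.1), and*
$$\phi(x^{N+2})-\phi^*\le\frac{C\|x^0-x^*\|^2}{\gamma\sum_{k=1}^Nw_{j_k}}\le\frac{C\|x^0-x^*\|^2}{\gamma N}.\tag{3.19}$$

(ii) *The iterates of the keeping variant also converge to a solution of (1.1).*

For the family (1.4), $w_j\ge\rho j$ with $\rho=\frac\vartheta a+\frac{(1-\vartheta)p}2$. A cycle of length $l$ therefore contributes at least $\rho l^2/2$ to the sum in (3.19).

*Proof.* Choose a terminal weight $\tau_{N+1}\in[1,w_{j_N+1}]$ and define $\tau_k=1+\beta_k\tau_{k+1}$ backwards. If $\tau_{k+1}\le w_{j_k+1}$, then $\tau_k\le w_{j_k}\le w_{j_{k-1}+1}$, so this bound propagates. Consequently
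$$\tau_{k+1}-\tau_k=(1-\beta_k)\tau_{k+1}-1\le w_{j_k+1}-w_{j_k}\le s,$$
and (3.15) holds.

(i) Take the terminal weight $1$ and let $N\to\infty$. The limits $\tau_k=1+\beta_k+\beta_k\beta_{k+1}+\cdots$ are finite and satisfy (3.15) for all $k$. Lemma 3.5 gives
$$\sum_k\tau_{k+1}E_k\le C\|x^0-x^*\|^2,\qquad \sum_k\tau_{k+1}^2\delta_k<\infty.$$
By (3.16) and (3.17), both $Z_k$ and $\|z^k-x^k\|$ converge, and $\sum\tau_k\|v^k\|^2<\infty$. Since $\tau_k\le k$, we get $\sum\|z^k-x^k\|^2/k<\infty$, so $z^k-x^k\to0$. Thus $\|x^k-x^*\|$ converges for every minimizer $x^*$. Together with Theorem 3.4(i), this proves convergence of $\{x^k\}$.

For the rate, define $D_1=1$ and $D_k=1+\beta_kD_{k-1}$. Exchanging the order of summation gives $\sum_{k\le N}D_k\le\sum_{k\le N}\tau_{k+1}$. We claim that $(1+2s)D_k\ge w_{j_k}$. This is clear for $j_k=1$. For $j=j_k\ge2$, induction gives
$$(1+2s)D_k\ge1+2s+(w_j-1)\frac{w_{j-1}}{w_{j+1}}\ge w_j.$$
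Hence $E_N\sum_{k\le N}w_{j_k}\le C\|x^0-x^*\|^2$, and (3.12) yields (3.19).

(ii) If there are finitely many restarts, apply (i) to the last cycle. Otherwise let $\bar x^i$ be the starting point of cycle $i$. Number the steps of that cycle from $1$, and suppose that (1.5) first holds at step $N+1$. Then $N\ge1$. The first $N$ steps, continued with zero momentum, form an admissible sequence.

Apply Lemma 3.5 with $\tau_{N+1}=1+\hat\beta_{N+1}\le w_{N+1}$. Then $\bar x^{i+1}=P(z^{N+1})$. Since $P$ is nonexpansive and $E_0\ge\|G^1\|^2$,
$$\|\bar x^{i+1}-x^*\|^2\le\|\bar x^i-x^*\|^2-C^{-1}\|\bar x^i-P(\bar x^i)\|^2.$$
So $\{\bar x^i\}$ is Fejér monotone and its limit points are fixed by $P$. It therefore converges to a minimizer $\bar x$. Applying Lemma 3.5 with terminal weight $1$ at each intermediate point shows that all points of cycle $i$ lie within $\|\bar x^i-\bar x\|$ of $\bar x$. □

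**Remark 3.7.** If $1\le\lambda<2c$, part (i) holds with the explicit slope $s_0=\eta/3$, where $\eta=\frac{2c-\lambda}{2c-1}$. Indeed, put $F_k=\phi(x^k)$. For $k\ge2$, Lemma 2.1 and (3.16) give
$$\eta\delta_k\le F_k-F_{k+1},\qquad \tau_{k+1}F_{k+1}\le Z_k-Z_{k+1}+\tau_{k+1}^2\delta_k.$$
Since $\tau_{k+2}^2-\tau_{k+1}^2\le\frac79\eta\tau_{k+1}$, summation by parts gives
$$\sum_{k=2}^N\tau_{k+1}^2\delta_k\le\frac{9F_2}\eta+\frac79\sum_{k=2}^N\tau_{k+1}F_{k+1}.$$
Both sums are therefore at most $C\|x^0-x^*\|^2$, and the proof of (i) applies with $F_{k+1}$ in place of $E_k$. For example, $c=1$, $\vartheta=1$ and $a=50$ allow $\gamma=1.94/L_f$.

## 4 Sharpness of the Results

Take $f(x)=\frac\lambda2x^2$ and $r=0$ on $\mathbb R$, with $\theta:=\lambda-1>0$ and $x^0=x^1=1$. Then (1.2) reads $x^{j+1}=-\theta y^j$. The iterates alternate in sign, and $X_j=|x^j|$ satisfies
$$X_1=1,\qquad X_2=\theta,\qquad X_{j+1}=\theta\big((1+\beta_j)X_j+\beta_jX_{j-1}\big).\tag{4.1}$$
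Put $\chi_j=\beta_j|v^j|/|v^{j+1}|$, so that $G^j=-(1+\chi_j)v^{j+1}$. From $v^{j+1}=-\theta(y^j-y^{j-1})$ we obtain
$$\chi_1=0,\qquad \chi_j=\frac{\beta_j}{\theta(1+\beta_j+\chi_{j-1})},\qquad S_j=(1+\chi_j)(1-c-c\chi_j)|v^{j+1}|^2.\tag{4.2}$$

**Theorem 4.1.** *Consider Algorithm 3.1 on this problem.*

(i) *If $\frac12\le c\le1$ and $\gamma L_f\ge\frac2{2-c}$, there are nondecreasing trial parameters in $[0,1]$ for which the iterates stay bounded away from the minimizer. If $\gamma L_f\ge2$, this happens for all trial parameters.*

(ii) *If $0\le c\le\frac12$ and $\gamma L_f>\frac43$, then for every schedule no restart occurs and $|x^k|\to\infty$ geometrically.*

*Proof.* (i) If $\lambda\ge2$, then (4.1) gives $X_{j+1}\ge X_j$. If $\lambda<2$, take
$$\hat\beta_2=\frac{2-\lambda}\lambda,\qquad \hat\beta_j=\frac{2-\lambda}{2\theta}\quad(j\ge3).$$
These parameters are nondecreasing and lie in $[0,1]$, because $\frac43\le\lambda<2$. With them, (4.1) gives $X_j=\theta$ for all $j\ge2$. For these $j$ we have $v^{j+1}=2x^{j+1}$ and $G^j=-\lambda x^{j+1}/\theta$, so
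$$S_j=\lambda\big((2-c)\lambda-2\big)\ge0.$$
Every trial is therefore accepted.

(ii) Let $\beta_j$ be given by (1.3). Then
$$1-\beta_j\ge\frac1{w_j}\ge\frac{1-\beta_{j-1}}2.$$
We show by induction that $\chi_j\le1$. The induction hypothesis and (4.2) give $\theta\chi_{j-1}\ge\beta_{j-1}/3$. Since $\theta>\frac13$,
$$\theta(1+\beta_j+\chi_{j-1})\ge\tfrac13(1+\beta_j+\beta_{j-1})\ge\beta_j.$$
Thus $\chi_j\le1$, so $S_j\ge0$ and no restart occurs. Finally,
$$X_{j+1}\ge\theta(1+2\beta_j)\min\{X_j,X_{j-1}\},$$
and $\theta(1+2\beta_j)\to3\theta>1$. □

The additional steps admitted by $c>\frac12$ are stable, but they do not accelerate in the worst case.

**Theorem 4.2.** *Let $\frac12<c\le1$ and $\frac43<\gamma L_f<\frac2{2-c}$, and fix a schedule. There is $\varepsilon>0$ such that, for every $N$, some problem (1.1) on $\mathbb R^2$ has a run of Algorithm 3.1 with*
$$\phi(x^N)-\phi^*\ge\frac{\varepsilon\|x^0-x^*\|^2}{\gamma N}>0.$$

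*Proof.* First consider the scalar sequence (4.1) for this schedule without restarts, and denote its values $S_j$ by $\Sigma_j$. By (4.2), the upper and lower limits of the bounded sequence $\chi_j$ satisfy
$$\theta\overline\chi(2+\underline\chi)=1=\theta\underline\chi(2+\overline\chi).$$
So they coincide, and $(1+\chi_j)^2\to\lambda/\theta$. Since $\lambda(1-c^2)\le\lambda(1-\frac c2)<1$, we have $c^2\lambda>\theta$. As $X_j$ grows geometrically, (4.2) shows that $\Sigma_j\to-\infty$ geometrically.

Now run Algorithm 3.1 on $f(x)=\frac\lambda2x_1^2+x_2$ with $r=0$, starting from $(1,M)$. Suppose a cycle starts with first coordinate $u$. At its $j$-th trial, the second coordinate decreases by $D_j\in[1,j]$, where $D_1=1$ and $D_j=1+\beta_jD_{j-1}$. The trial is rejected exactly when
$$u^2\Sigma_j+D_j-c<0.\tag{4.3}$$

At a rejection, $j\ge2$ and $D_j-c\ge\inf_{i\ge2}\beta_i>0$. Let $u'$ be the first coordinate at the start of the next cycle, so that $|u'|=|u|X_j$. By (4.1), both $X_{j-1}$ and $X_{j+1}$ are at most $CX_j$. Hence $u^2|\Sigma_j|\le C(u')^2$. It follows that all cycles start with $|u|$ above a fixed positive number. By (4.3), there is $J$, independent of $M$, such that every trial has index $j\le J$.

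Take $M=2JN$ and let $r$ be the indicator function of $\{x_2\ge0\}$. In the first $N$ iterations, all trial points have $x_2\ge JN$, so the constraint does not affect them. The minimizer is $0$, while $\phi(x^N)\ge JN$ and $\|x^0\|^2\le5J^2N^2$. The claim holds with $\varepsilon=\frac1{5J}$. □

**Remark 4.3.** The keeping variant needs some restriction on the slope. FISTA has increasing parameters with $\beta_2\approx0.282$. Let $\frac{2+\beta_2}{1+\beta_2}\le\lambda<2$, where the lower bound is about $1.78$. Then $X_3=\theta(\theta+\lambda\beta_2)\ge1$, and induction in (4.1) gives
$$X_{j+1}\ge\theta(1+\lambda\beta_2)\ge1\qquad(j\ge3).$$
Each cycle of the keeping variant has at least two steps, so no cycle reduces $|x|$. Convergence thus fails for every $c\in[0,1]$.

## 5 Conclusion

The parameter $c$ in the restart test of [15] controls the admissible step size. Steps beyond $\frac4{3L_f}$ become safe exactly when $c>\frac12$, and the sharp bound over all extrapolation parameters in $[0,1]$ is $\frac2{(2-c)L_f}$. The choice $c=1$ recovers the whole range $\gamma<2/L_f$ of the proximal gradient method.

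Two questions remain open. For a single fixed schedule and $\frac12<c<1$, the stable range may be larger than the uniform one. We have also proved convergence of the whole sequence on general convex problems only for schedules of small slope.
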